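# How Much of an Action Must Be Seen for Society to Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camargo (2006, 2014) shows that a continuum of randomly matched agents who face the same multi-armed bandit end up choosing the best arm, provided their priors are heterogeneous enough and each of them sees what his partner chooses. This paper determines how far the second requirement can be weakened when a meeting reveals only a signal of the partner's arm. We consider bandits with $N$ independent arms, finitely many types and no payoff ties, and distributions of priors with full support. For any given discount factor, all equilibria of all such economies are efficient in the long run if, and only if, the signal technology satisfies a combinatorial condition. The condition does not require the shares of the arms to be identified, and the smallest number of signals compatible with it is exactly $\lceil N/2\rceil+1$. When it fails, there are economies with an equilibrium in which, in some state, all but an arbitrarily small fraction of the agents choose an inferior arm in every period. If instead the bandit is fixed and agents are patient enough, two signals suffice.

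JEL Classification: C73, D82, D83.

Key words: Multi-Armed Bandit, Social Learning, Imperfect Observation, Confounded Learning.

## 1 Introduction

An agent who experiments alone may abandon the best alternative for good (Rothschild, 1974). Camargo (2006) shows that a little social contact removes this inefficiency. In his economy a continuum of agents face the same two-armed bandit, and in each period every agent sees the action of a random partner. If priors have full support, the share of the best arm tends to one in every equilibrium. Camargo (2014) extends the conclusion to any finite number of arms. Nobody needs to see anybody else's payoff. Everybody does, however, see exactly which alternative his partner uses. This paper asks how much of that information is needed.

We suppose that a meeting produces a signal whose distribution depends on the partner's arm. If these distributions are linearly independent, many meetings reveal the share of each arm. Otherwise, different population shares look alike, and this may or may not matter. Suppose, for instance, that products differ in brand and size, and that a meeting reveals one of the two attributes at random. With two brands and two sizes, shares are not identified, yet our results imply that society always learns. With two brands and three sizes, it may never learn.

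The main result explains the difference. We keep independent arms, finitely many types, no payoff ties and full support of priors. Learning is then guaranteed exactly when every nontrivial family of shares that look alike has *twins*: two arms that are always used together. This yields a sharp lower bound. With $N$ arms, every technology with at most $\lceil N/2\rceil$ signals admits an economy with an inefficient equilibrium, and there is a technology with $\lceil N/2\rceil+1$ signals that admits none. For $N\ge4$, a generic technology needs $N-1$ signals. These statements hold at every discount factor, with the counterexample depending on the discount factor. When the bandit is fixed first and agents are then made patient, it is enough that no two arms generate the same signal distribution.

Most of the work lies in the counterexample. Meetings never stop, so any lasting difference in signal frequencies between two states is eventually detected. Full support means that some agents are always close to changing their behavior, and such changes convey information. Moreover, with independent arms we cannot restrict the state space to the states that we wish to confound.

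Smith and Sørensen (2000) introduce confounded learning, in which behavior remains diverse but ceases to be informative. In their model it is caused by differences in tastes. Xu (2025) studies learning from coarse public signals of earlier cohorts' actions. The closest paper on imperfect observation is Zhao (2026), who considers agents who act once, in sequence, and see garbled records of their predecessors. For a fixed garbling, his sufficient condition for learning amounts to linear independence of the signal distributions, and his necessary condition is a pairwise one. He also gives a three-action example in which shares offset each other and learning fails, and another in which learning succeeds without linear independence. The idea of offsetting shares is thus not new. What is new here is an exact characterization for long-lived experimenting agents, together with the bound on the number of signals. We make no claim about the sequential model.

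Section 2 presents the model. Section 3 defines the twin condition and studies its geometry. Section 4 collects facts about individual behavior. Section 5 contains the main results, and Section 6 concludes. The estimates behind the counterexample are in the appendices.

**Conventions.** $\Delta(B)$ is the set of probability distributions on a finite set $B$, and $\|\cdot\|$ is the $\ell^1$ norm. *Ville's inequality* states that a nonnegative supermartingale that starts at $z_0$ ever reaches $z$ with probability at most $z_0/z$.

## 2 The Model

There is a unit mass of infinitely lived agents with discount factor $\beta\in[0,1)$, and a set $A$ of $N\ge2$ arms. Arm $j$ has an unknown type $\theta_j$ in a finite set $\Theta_j$. The state $\theta\in\Theta=\prod_j\Theta_j$ is common to all agents. Each pull of $j$ yields an independent outcome, whose law depends only on $\theta_j$, and a bounded reward determined by the arm and the outcome. The mean reward is $r_j(\theta_j)$. We assume that the means of all types of all arms are distinct. We call these data a *bandit*. Let $j^*(\theta)$ be the best arm in state $\theta$, and let $g$ and $D$ be the smallest and the largest difference between two distinct means.

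Each agent has a prior that is a product measure on $\Theta$ and gives positive probability to every state. The distribution $\Phi$ of priors has *full support* if it gives positive mass to every nonempty relatively open set of product measures.

A *channel* is a family $Q=(q_j)_{j\in A}$ of distributions on a finite set $S$ of signals. For $z\in\mathbb R^A$, write $Qz=\sum_jz_jq_j$. In each period $t=0,1,\dots$, an agent chooses an arm $j_t$ and privately observes its outcome. He then meets a random partner and observes a draw from $q_k$, where $k$ is the partner's current arm. Let $m_t(\theta)\in\Delta(A)$, with coordinates $m_t(j,\theta)$, be the shares of the arms. In state $\theta$, an agent's signals are independent over time and of his own outcomes, and the period $t$ signal has law
$$x_t(\theta)=Qm_t(\theta).\tag{1}$$

A strategy is *optimal* for a prior and a signal path $x$ if it maximizes the conditional expected discounted reward after almost every history. An *equilibrium* is a measurable assignment of behavior strategies to priors, together with the paths $m$ and $x$ that it generates, such that almost every agent's strategy is optimal. It is *efficient* if $m_t(j^*(\theta),\theta)\to1$ for every $\theta$.

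Camargo's observation structure is the case where the $q_j$ are distinct point masses. We also omit three features of Camargo (2006): a forced random choice in period zero, the restriction to countably many priors, and the requirement that each arm be best in some state. The proofs of our positive results are unaffected if these features are restored. The counterexample uses their absence.

## 3 Preliminaries

A finite nonempty set $\mathcal M\subset\Delta(A)$ is *confounded* if $Qm$ is the same for all $m\in\mathcal M$. We say that $m$ *uses* $j$ if $m(j)>0$. Two distinct arms are *twins* in $\mathcal M$ if they are used by exactly the same members of $\mathcal M$, and by at least one member.

**Definition.** *A channel satisfies the twin condition if every confounded set has twins, unless the set consists of a single point mass.*

The condition holds if the $q_j$ are linearly independent, and fails if two of them coincide. It can be checked by linear algebra. For $J\subseteq A$, let $Z(J)$ be the space of vectors $z$ that vanish outside $J$ and satisfy $Qz=0$. The coordinates of such a vector sum to zero. Two arms $i,k$ are *tied in $J$* if $z\mapsto z_i$ and $z\mapsto z_k$ are nonzero functionals on $Z(J)$ and one is a positive multiple of the other. Studying the $q_j$ through these functionals is the Gale transform of polytope theory.

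**Lemma 1.** *The twin condition is equivalent to the following:*

$(\ast)$ *whenever $Z(J)\ne\{0\}$ and $j\in J$, two arms of $J\setminus\{j\}$ are tied in $J$.*

*Suppose it fails and the $q_j$ are distinct. Then, for each $\varepsilon\in(0,1/2)$, there are arms labelled $0,1,\dots,n$, with $n\ge2$, and distributions $m^1,\dots,m^n$ on these arms such that:*

*(a) $Qm^i$ equals a vector $x^*\notin\{q_0,\dots,q_n\}$ that does not depend on $i$;*

*(b) $m^i(k)=0$ if, and only if, $k=i$;*

*(c) $\sum_{i=1}^n\sum_{k=1}^nm^i(k)\le\varepsilon/2$.*

**Proof:** Assume $(\ast)$, and let $\mathcal M$ be confounded and not a single point mass. If two arms are used by all members, they are twins. Otherwise $\mathcal M$ has at least two members, and their differences lie in $Z(J)$, where $J$ is the set of arms used by some member. Let $j$ be the arm used by all members if there is one, and any element of $J$ otherwise. Take $i,k\in J\setminus\{j\}$ and $c>0$ with $z_i=cz_k$ on $Z(J)$. Then $m(i)-c\,m(k)$ is constant on $\mathcal M$. The constant is nonnegative because some member omits $k$, and nonpositive because some member omits $i$. So $i$ and $k$ are twins.

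Now let $(\ast)$ fail at $J$ and at an arm labelled $0$. We may assume that the $q_j$ are distinct. Label by $1,\dots,n$ the other arms whose functionals on $Z(J)$ are nonzero. Distinctness gives $n\ge2$. Let $v_k\in Z(J)$ satisfy $\langle v_k,z\rangle=z_k$ on $Z(J)$, and let $u_k=v_k/|v_k|$, where $|\cdot|$ is the Euclidean norm. As no two of these arms are tied, $\langle u_k,u_i\rangle<1$ for $i\ne k$. We can therefore choose numbers $a_k$ near one such that
$$a_k>a_i\langle u_k,u_i\rangle\quad(i\ne k),\qquad \sum_{k=1}^na_k|v_k|(q_k-q_0)\ne0 .$$
For small $\zeta>0$, let $\bar m$ put weight $\zeta a_k|v_k|$ on each $k\ge1$ and the rest on arm $0$. Set $m^i=\bar m-\zeta a_iu_i$. Then $Qm^i=Q\bar m$, and
$$m^i(k)=\zeta|v_k|\big(a_k-a_i\langle u_k,u_i\rangle\big)\qquad\text{for }k\ge1.$$
Hence (a)–(c) hold for small $\zeta$. By (b), the confounded set $\{m^1,\dots,m^n\}$ has no twins. $\square$

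In the example of the introduction with two sizes, $Z(A)$ is spanned by $(1,-1,-1,1)$, so $(\ast)$ holds. With three sizes, the six functionals are $\pm z_1,\pm z_2,\pm z_3$ on the plane $z_1+z_2+z_3=0$, and no two arms are tied.

**Lemma 2.** *(a) The twin condition implies $|S|\ge\lceil N/2\rceil+1$. (b) Some channel with $\lceil N/2\rceil+1$ signals satisfies it. (c) Let $N\ge4$. Lebesgue almost every channel satisfies it if $|S|\ge N-1$, and almost every channel violates it if $|S|\le N-2$.*

**Proof:** (a) We show by induction that $\dim Z(J)=e\ge1$ implies $|J|\ge2e+2$. If $e=1$, a spanning vector has entries of both signs. If it had at most three nonzero entries, we could delete one of them and leave no two of the same sign, contrary to $(\ast)$. If $e\ge2$, take arms $i,k$ tied in $J$. Then $Z(J\setminus\{i,k\})$ is the kernel of $z_i$ in $Z(J)$ and has dimension $e-1$. This completes the induction. It follows that
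$$|S|\ge\operatorname{rank}Q=N-\dim Z(A)\ge\lceil N/2\rceil+1 .$$

(b) Let $A=\{1,\dots,N\}$ and $S=\{0,\dots,\lceil N/2\rceil\}$. Starting from the uniform distribution, obtain $q_{2i-1}$ by moving the mass of signal $0$ to signal $i$, and $q_{2i}$ by moving the mass of signal $i$ to signal $0$. Then $Qz=0$ means that $\sum_jz_j=0$ and $z_{2i-1}=z_{2i}$ for all $i$, where $z_{N+1}=0$. A nonzero $z\in Z(J)$ is thus positive on one pair $\{2i-1,2i\}$ and negative on another. Both pairs are tied in $J$, so $(\ast)$ holds.

(c) For almost every channel, any $\min\{|S|,N\}$ of the $q_j$ are linearly independent. If $|S|\ge N$, there is nothing more to prove. If $|S|=N-1$, only $Z(A)$ is nontrivial, and it is spanned by a vector with no zero entry. Among any three arms two are then tied. If $|S|\le N-2$, take $J$ with $|S|+2$ elements, so that $\dim Z(J)=2$. If two arms were tied in $J$, some nonzero $z\in Z(J)$ would vanish at both, giving a dependence among $|S|$ of the $q_j$. $\square$

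## 4 The Individual Learning Problem

Fix any signal path and consider an agent who behaves optimally. Let $\pi_t$ be his belief at the start of period $t$ and $\mathrm E_t$ the corresponding expectation. Let $\pi_\infty$ and $\mathrm E_\infty$ be their limits. The first part of the next lemma is a coarse version of Theorem 1 in Camargo (2006).

**Lemma 3.** *(a) If $\pi_t\{\theta:j^*(\theta)\ne j\}<(1-\beta)g/(2D)$, the agent chooses $j$.*

*(b) If he chooses $j$, and $\pi_t$ gives probability at least $1-\eta$ to one type of $j$, then $\mathrm E_tr_k\le\mathrm E_tr_j+\eta D/(1-\beta)$ for all $k$.*

**Proof:** (a) Relative to always using the best arm, choosing $j$ forever loses less than $g/2$ in expectation. Choosing another arm now loses more than $g/2$ in the current period alone.

(b) The agent could choose $k$, draw a fictitious outcome of $j$ from the type in question, and continue as though he had observed it. His future signals are unaffected. His continuation payoff therefore changes only when $j$ has another type, and then by at most $D/(1-\beta)$. $\square$

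**Lemma 4.** *In every state, almost surely, the agent eventually chooses a single arm $j$, the belief $\pi_\infty$ is concentrated on the true type of $j$, and*
$$\mathrm E_\infty r_k\le r_j(\theta_j)\quad\text{for all }k.\tag{2}$$
*Moreover, there is $\bar\beta<1$, depending only on the bandit, such that $\beta\ge\bar\beta$ implies*
$$\mathrm E_\infty\max_kr_k\le r_j(\theta_j)+g/2.\tag{3}$$

**Proof:** If $j$ is chosen infinitely often, its average reward reveals its type, so beliefs concentrate on that type by Lévy's theorem. Letting $t\to\infty$ in Lemma 3(b) gives (2). Two arms chosen infinitely often would then have equal means, which is excluded.

Consider the plan that tries each arm a fixed number of times and then keeps the arm with the best average. If the number of trials is large and $\beta$ is close to one, its discounted average payoff is at least $\max_kr_k-g/2$ in every state. The plan is available in every period, so
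$$\mathrm E_t\Big[(1-\beta)\sum_{u\ge t}\beta^{u-t}r_{j_u}\Big]\ge\mathrm E_t\max_kr_k-g/2 .$$
The bounded variable in brackets converges almost surely to the mean of the final arm. Dominated convergence for conditional expectations gives (3). $\square$

## 5 Long Run Behavior

We can now state the main results.

**Theorem 1.** *Fix a channel $Q$ and a discount factor $\beta\in[0,1)$.*

*(i) If $Q$ satisfies the twin condition, then for every bandit and every $\Phi$ with full support, all equilibria are efficient.*

*(ii) If it does not, then for every $\varepsilon>0$ there are a bandit, a $\Phi$ with full support, an equilibrium and a state such that, in each period, a fraction at least $1-\varepsilon$ of the agents choose an inferior arm.*

Say that a channel *guarantees learning* at $\beta$ if the conclusion of (i) holds. Theorem 1 and Lemma 2 give the following bound.

**Corollary 1.** *For every $\beta\in[0,1)$, the smallest number of signals of a channel that guarantees learning is $\lceil N/2\rceil+1$. If $N\ge4$, almost every channel with at least $N-1$ signals guarantees learning, and almost no channel with fewer signals does.*

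When the $q_j$ are distinct, the bandit in Theorem 1(ii) must depend on the discount factor.

**Theorem 2.** *For every bandit there is $\bar\beta<1$ with the following property. If $\beta\ge\bar\beta$, the $q_j$ are distinct and $\Phi$ has full support, then all equilibria are efficient.*

Distinctness can be achieved with two signals, and $\bar\beta$ depends on neither $Q$ nor $\Phi$.

### 5.1 Efficiency

The next lemma includes the fact that the best arm survives. This fact is Lemma 6 in Camargo (2006), whose proof builds on Banks and Sundaram (1992).

**Lemma 5.** *Suppose $\Phi$ has full support. In any equilibrium, $m_t(\theta)$ has a limit $m(\theta)$, which uses $j^*(\theta)$. If $m(\theta)$ uses $j$, there is a belief concentrated on*
$$B(j,\theta)=\{\theta':Qm(\theta')=Qm(\theta),\ \theta'_j=\theta_j,\ m(j,\theta')>0\}$$
*that satisfies (2), and also (3) if $\beta\ge\bar\beta$.*

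**Proof:** By Lemma 4, the limit $m(j,\theta)$ exists and is the fraction of agents who settle on $j$. In state $\theta$, the odds $(1-\pi_t(\theta))/\pi_t(\theta)$ form a nonnegative supermartingale. For a positive mass of agents these odds start below half the threshold of Lemma 3(a). By Ville's inequality, at least half of these agents always choose $j^*(\theta)$.

Suppose $m(j,\theta)>0$, and consider the limit belief of an agent who settles on $j$ in state $\theta$. Almost surely he learns $\theta_j$. He also learns $Qm(\theta)$, which is the limit of his signal frequencies. Finally, if $m(j,\theta')=0$, then almost every agent has probability zero of settling on $j$ in $\theta'$. His own behavior thus rules out $\theta'$. Lemma 4 completes the proof. $\square$

The next argument is a compressed form of the induction over types in Camargo (2006), applied to a pair of twins.

**Proof of Theorem 1(i):** Fix a limiting signal law $x$, and let $\Theta_x=\{\theta:Qm(\theta)=x\}$. The set $\{m(\theta):\theta\in\Theta_x\}$ is confounded. If it is a single point mass, Lemma 5 gives efficiency on $\Theta_x$.

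Otherwise it has twins. Among the two twins and the states of $\Theta_x$ in which they are used, choose the arm $j$ and the state $\theta$ that minimize $r_j(\theta_j)$. In every state of $B(j,\theta)$ the other twin is used, so its mean exceeds $r_j(\theta_j)$. This contradicts (2). $\square$

**Proof of Theorem 2:** Take $\bar\beta$ from Lemma 4, and fix $x$ as above. Suppose that an arm $j$ with $q_j\ne x$ is used in some $\theta\in\Theta_x$, and choose such a pair with $r_j(\theta_j)$ minimal. In each state of $B(j,\theta)$, the vector $x$ is an average that gives positive weight to $q_j$. Hence another arm $k$ with $q_k\ne x$ is used in that state. By minimality, its mean is at least $r_j(\theta_j)+g$. This contradicts (3).

So every arm used on $\Theta_x$ has $q_j=x$. There is only one such arm, and it is the best one by Lemma 5. $\square$

In both proofs some agent knows that a better arm exists. Twins tell him which arm it is, whereas patience makes him willing to search for it.

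### 5.2 An Economy That Does Not Learn

Suppose the twin condition fails and the $q_j$ are distinct. Take $\varepsilon<1/2$, and take arms $0,\dots,n$, shares $m^i$ and the law $x^*$ from Lemma 1. No other arm will ever be chosen, so we delete the signals that arms $0,\dots,n$ cannot produce. Then $x^*$ has full support.

The idea is as follows. Arm $0$ is safe. In state $\theta^i$, arm $i$ is disastrous and the other risky arms are better than arm $0$. If shares approach $m^i$ quickly in each $\theta^i$, agents never find out which arm is disastrous, and most of them stay with arm $0$. To reach these shares we use a long initial phase, during which a small group of *helpers* with extreme priors generates signals for everybody else. These signals reveal the best arm in all states other than the $\theta^i$. Among the $\theta^i$ they carry much less information, just enough to steer a few *adopters*.

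**Parameters.** Below, $c$ and $C$ denote positive constants that may change from line to line and depend on neither $b$ nor $T$. We first fix a small $b>0$ and set
$$p=b^{1/2},\qquad\kappa=b^{17/8},\qquad\alpha=b^{9/4},$$
so that, as $b\to0$,
$$b^2p\ll\alpha\ll\kappa\ll b^2\ll b\ll p.\tag{4}$$
We then take a large integer $T$ and set
$$K=e^{\kappa T},\qquad T_0=(n+2)T,\qquad\Lambda=4pT_0 .$$
The symbols $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ with $b$ fixed. An event holds *with high probability* if the probability of its complement is exponentially small in $T$, uniformly over the priors and signal paths under consideration.

**The bandit.** Each of the arms $0,\dots,n$ has a *grade*: plain, slow or fast. Each *risky* arm $k\in\{1,\dots,n\}$ also has a *quality*, good or bad, which every pull reveals. A risky arm thus has six types, and arm $0$ has three. The base reward of arm $k$ is $h_k\in(1,2)$ if it is good and $-K-k$ if it is bad. The base reward of arm $0$ is zero. The $h_k$ are distinct and avoid finitely many hyperplanes, which depend only on $\beta$ and $n$ and are specified in Appendix C.

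- A plain arm pays only its base reward.
- A slow arm adds a *slow prize* with probability $p$.
- A fast arm adds a *fast prize* with probability $1-e^{-T^2}$, and otherwise behaves as a slow arm.

Agents can tell the two prizes apart. Prize sizes depend on the arm, its quality and $T$. They are chosen so that the non-plain types have fixed distinct means in $(2,3)$, ranked as follows:
$$\text{fast }0\ \succ\ \text{non-plain }1\ \succ\dots\succ\ \text{non-plain }n\ \succ\ \text{slow }0.\tag{5}$$
Any remaining arm $j\in\{n+1,\dots,N-1\}$ pays $-K-j$ for sure, and is never chosen by Lemma 3(b). Note that $g$ is fixed and $D\le2K$ for large $T$.

A state is *plain* if all grades are plain. We identify it with its vector of qualities. Let $\theta^i$ be the plain state in which only arm $i$ is bad, and let $\Theta^*=\{\theta^1,\dots,\theta^n\}$.

**The helpers.** We describe a product prior by unnormalized weights on the types of each arm. A *timer* $\ell$ on an arm means that each of its fast types has weight $\exp(T^2(\ell-\frac12))$. A helper gives weight $1$ to plain types, $e^\Lambda$ to the slow types that he *hopes for*, and $e^{-T^2/4}$ to the other slow types. His timers are zero unless stated otherwise. Let $w\in(0,1)$ be a small constant, fixed in Appendix A. There are three kinds of helpers.

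1. *Anchors.* For each risky $k$, a mass $b$ hopes for both slow types of arm $k$.
2. *Testers.* For each risky $k$, a mass $bw^k$ has timer $T$ on arm $k$ and hopes for the slow type of arm $0$.
3. *Broadcasters.* For each $i\in\{1,\dots,n+1\}$, each quality vector $\tau$ and each sign $\pm$, there is a mass
$$bw^{n+1}\big(1\pm[e_i(\tau)-e_{i-1}(\tau)]\big)$$
with timer $iT-n$ on arm $0$. Here $e_0=0$, and the numbers $e_i(\tau)\in[0,\frac12]$ are chosen below. These agents hope for the slow type of arm $0$ and, on each risky arm $k$, for the slow type whose quality is not $\tau_k$. Those with sign $-$ also hope for the other slow type of arm $n$.

The total mass $\mu$ of the helpers is a constant multiple of $b$.

Given his own outcomes, a helper *presumes* an arm to be fast if he has seen it pay a fast prize or has pulled it fewer times than its timer. Failing that, he presumes it to be slow if he has seen it pay a slow prize, or if one of its hoped-for types is consistent with the quality he has observed, if any. Otherwise he presumes it to be plain. He always presumes some arm to be non-plain. His *script* is to choose the arm that is best according to his presumptions and (5). The script of every other agent is to choose arm $0$. For $t<T_0$, let $\bar x_t(\theta)$ be the signal law when everybody follows the script.

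Consider a plain state $\theta$. Anchors stay on their arms, and testers move to arm $0$ in period $T$. When his timer expires, a broadcaster tries arms $1,2,\dots$ in turn and stays on the first arm $k$ with $\theta_k\ne\tau_k$. Exactly $2^{n-k}$ vectors $\tau$ first differ from $\theta$ at $k$, whatever $\theta$ is. If $\tau=\theta$, then from period $iT$ on he uses arm $0$ if his sign is $+$, and arm $n$ if it is $-$. Hence, in *block* $i$, which consists of the periods $iT\le t<(i+1)T$,
$$\bar x_t(\theta)=y_t+bw^{n+1}e_i(\theta)(q_0-q_n),\qquad i=0,\dots,n+1,\tag{6}$$
where $y_t$ depends on neither $\theta$ nor the $e_i$. Except in the last $n$ periods of the block, $y_t$ equals a vector $y^i$ that does not depend on $T$.

Let $e_{n+1}$ vanish on $\Theta^*$ and take fixed distinct values in $(0,\frac12]$ on the other plain states. For $1\le i\le n$, let $e_i$ vanish except at $\theta^i$. Choose $e_i(\theta^i)$ so that
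$$\hat y^i=y^i+bw^{n+1}e_i(\theta^i)(q_0-q_n)$$
has Kullback–Leibler divergence $\mathrm{KL}(\hat y^i\|y^i)=\alpha$. This is possible by continuity, since at $e_i(\theta^i)=\frac12$ the divergence is at least $cb^2>\alpha$ by Pinsker's inequality.

Write $\alpha_i'=\mathrm{KL}(y^i\|\hat y^i)$. Because of the anchors, the coordinates of $y^i$ and $\hat y^i$ are at least $cb$, and they differ by at most $Cb$. Their ratios are therefore bounded, so both divergences are comparable to $\sum_s(\hat y^i(s)-y^i(s))^2/y^i(s)$. Fix a constant $M$ such that $\alpha_i'\le(M-2)\alpha$ for all $i$ and all small $b$.

**The rest of the population.** There are three more kinds of agents.

4. The *reserve* has timer $T_0$ on arm $0$ and gives weight $1$ to all other types. It takes up all the mass not assigned elsewhere.
5. *Adopters.* For each ordered pair of distinct risky arms $(i,k)$, there is a mass $\lambda_{ik}$. These agents are like the reserve, except that the plain bad type of arm $i$ has weight $e^{M\alpha T}$ and the plain bad type of arm $k$ has weight $K^{-1}e^{(M\alpha+\alpha'_k+\alpha/2)T}$.
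6. A *diffuse* group of mass $T^{-3}$ has independent normal log-weights with mean zero and standard deviation $T^{1/4}$.

In groups 1–5, we multiply the weight of each plain bad type by $e^\xi$, where the $\xi$ are independent across arms and uniformly distributed on $[-T^{1/4},T^{1/4}]$ in the group. Group 6 gives $\Phi$ full support. We call the members of groups 4 and 5 *main agents*. The masses of the adopters will be selected from the box
$$\mathcal L=\{\lambda:|\lambda_{ik}-m^i(k)|\le2\mu\text{ for all }i\ne k\}.$$
For small $b$ and large $T$, all groups have positive mass.

**Candidate signal paths.** Let $d=\min_{0\le j\le n}\|q_j-x^*\|>0$, and set
$$\gamma=d^2/128,\qquad T_1=T_0+\lceil(n+2)\Lambda/\gamma\rceil,\qquad\delta_t=3\mu\,e^{-\gamma\max\{t-T_1,0\}} .$$
Let $\mathcal X$ be the set of signal paths such that
$$\|x_t(\theta)-\bar x_t(\theta)\|\le T^{-2}\qquad\text{for }t<T_0\text{ and all }\theta,\tag{7}$$
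$$\|x_t(\theta)-q_{j^*(\theta)}\|\le3\mu\qquad\text{for }t\ge T_0\text{ and }\theta\notin\Theta^*,\tag{8}$$
$$\|x_t(\theta)-x^*\|\le\delta_t\qquad\text{for }t\ge T_0\text{ and }\theta\in\Theta^*.\tag{9}$$

The next two lemmas describe optimal behavior against any $x\in\mathcal X$, for small $b$ and large $T$. They are proved in Appendices B and C.

**Lemma 6.** *For an agent who behaves optimally, the following hold with high probability.*

*(a) In every state, a member of groups 1–5 follows the script in all periods $t<T_0$.*

*(b) In a state $\theta\notin\Theta^*$, a main agent chooses $j^*(\theta)$ in all periods $t\ge T_0$.*

*(c) In state $\theta^i$ and in all periods $t\ge T_0$, an adopter $(i,k)$ chooses $k$, and any other main agent chooses $0$.*

Lemma 6 leaves a small fraction of the population unaccounted for. Over an infinite horizon, these agents could still reveal the state. The next lemma shows that their movements die out at least as fast as the signal differences that provoke them.

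**Lemma 7.** *In a state of $\Theta^*$ and a period $t\ge T_1$, the fraction of any group for which $j_{t+1}\ne j_t$ is at most $CT^{-1/4}\delta_t$.*

**Proof of Theorem 1(ii):** Suppose first that two arms, $0$ and $1$, have $q_0=q_1$. Let arm $0$ pay zero, let arm $1$ pay $1$ or $-1$ according to its type, and let the other arms pay distinct known amounts below $-1$. Only arms $0$ and $1$ are chosen, so meetings are uninformative and optimal individual behavior is an equilibrium. By Lemma 3(a), an agent who is pessimistic enough never tries arm $1$. It suffices to take a $\Phi$ with full support that gives such agents mass at least $1-\varepsilon$.

Now let the $q_j$ be distinct, and consider the economy above. For $(x,\lambda)\in\mathcal X\times\mathcal L$, let $\mathcal R(x,\lambda)$ be the set of share paths that arise when signals are drawn from $x$ and agents behave optimally. This correspondence has nonempty convex values and a closed graph in the product topology (Appendix D).

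Take $m\in\mathcal R(x,\lambda)$, and let $m_\infty$ denote its limit. By Lemma 6(c), in state $\theta^i$ a mass at least $1-\mu-o(1)$ never switches after $T_0$. Thus $\|m_t(\theta^i)-m_\infty(\theta^i)\|\le3\mu$ for $t\ge T_0$. For $t\ge T_1$, Lemma 7 bounds the same distance by $CT^{-1/4}\sum_{u\ge t}\delta_u$. So, for large $T$,
$$\|m_t(\theta^i)-m_\infty(\theta^i)\|\le\delta_t\qquad\text{for all }t\ge T_0.\tag{10}$$
Define
$$x'_t(\theta)=\begin{cases}x^*+Q\big(m_t(\theta)-m_\infty(\theta)\big)&\text{if }t\ge T_0\text{ and }\theta\in\Theta^*,\\[2pt] Qm_t(\theta)&\text{otherwise,}\end{cases}$$
$$\lambda'_{ik}=\lambda_{ik}+m^i(k)-m_\infty(k,\theta^i).$$
Each $x'_t(\theta)$ is a probability vector, since $x^*$ has full support and $\mu$ is small. Lemma 6(a) gives (7) for $x'$, as the diffuse group has mass $T^{-3}$. Lemma 6(b) gives (8), and (10) gives (9). By Lemma 6(c), $|m_\infty(k,\theta^i)-\lambda_{ik}|\le\mu+o(1)$, so $\lambda'\in\mathcal L$.

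The pair $(x',\lambda')$ is affine in $m$. It is also continuous on the graph of $\mathcal R$, because the convergence in (10) is uniform. We thus have a correspondence from $\mathcal X\times\mathcal L$ to itself with nonempty convex values and a closed graph. The domain is a nonempty compact convex subset of a locally convex Hausdorff space, so there is a fixed point (Glicksberg, 1952).

At a fixed point, $m_\infty(k,\theta^i)=m^i(k)$ for every risky $k\ne i$. By (2), nobody settles on the bad arm $i$. Hence $m_\infty(\theta^i)=m^i$ and $Qm_\infty(\theta^i)=x^*$. It follows that (1) holds in all periods and states, and we have an equilibrium.

In state $\theta^1$, arm $2$ is better than arm $0$. By Lemma 6 and Lemma 1(c), the share of arm $0$ in this state is at least $1-\varepsilon/2-Cb-o(1)\ge1-\varepsilon$ in every period. $\square$

## 6 Conclusion

With finitely many types, no payoff ties and priors with full support, society can learn the best arm without being able to measure how many agents use each arm. What it needs is that look-alike population shares contain two arms that go together. This can be arranged with $\lceil N/2\rceil+1$ signals and no fewer, while two signals suffice for agents who are patient enough relative to the bandit.

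The lower bound concerns a guarantee over all economies. Our counterexample uses large payoffs and a carefully chosen distribution of priors. We have not determined for which channels inefficiency occurs on an open set of economies.

## References

[1] BANKS, J. and R. SUNDARAM (1992). "Denumerable-Armed Bandits", *Econometrica*, **60**, 1071-1096.

[2] CAMARGO, B. (2006). "Learning in Society", working paper, University of Western Ontario.

[3] CAMARGO, B. (2014). "Learning in Society", *Games and Economic Behavior*, **87**, 381-396.

[4] GLICKSBERG, I. (1952). "A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points", *Proceedings of the American Mathematical Society*, **3**, 170-174.

[5] MAS-COLELL, A. (1984). "On a Theorem of Schmeidler", *Journal of Mathematical Economics*, **13**, 201-206.

[6] ROTHSCHILD, M. (1974). "A Two-Armed Bandit Theory of Market Pricing", *Journal of Economic Theory*, **9**, 185-202.

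[7] SMITH, L. and P. SØRENSEN (2000). "Pathological Outcomes of Observational Learning", *Econometrica*, **68**, 371-398.

[8] XU, W. (2025). "Social Learning through Coarse Signals of Others' Actions", *Journal of Economic Theory*.

[9] ZHAO, Z. (2026). "Social Learning against Garbling", arXiv:2608.16599.

## Appendix A

This appendix contains three auxiliary facts about the economy of Section 5.2.

**Likelihood ratios.** Let $L_t(\theta)$ be the probability in state $\theta$ of an agent's signals before period $t$. Fix a starting period, and let $R_t$ be the likelihood ratio of $\theta'$ to $\theta$ for the signals from that period up to $t-1$. In state $\theta$,
$$\Pr\Big(\sup_tR_t\ge z\Big)\le\frac1z,\qquad\Pr\Big(\sup_{t\le t'}R_t^{-1}\ge z\Big)\le\frac1z\exp\Big(\sum_{u<t'}\chi_u^2\Big),\tag{A.1}$$
$$\mathrm E\sqrt{R_t}\le\exp\Big(-\frac18\sum_{u<t}\|x_u(\theta)-x_u(\theta')\|^2\Big).\tag{A.2}$$
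Here the sums begin at the starting period, and
$$\chi^2_u=\sum_s\frac{\big(x_u(s,\theta)-x_u(s,\theta')\big)^2}{x_u(s,\theta')}.$$
We use the second bound in (A.1) only for laws with full support. Both bounds in (A.1) are Ville's inequality, the second applied to the martingale $R_t^{-1}/\prod_{u<t}(1+\chi_u^2)$. The bound (A.2) follows from independence and the inequality $\sum_s\sqrt{x(s)x'(s)}\le(1-\|x-x'\|^2/4)^{1/2}$.

**Private beliefs.** An agent's *private belief* is his prior updated by his own outcomes only. His actual belief is proportional to his private belief times $L_t$.

**Lemma 8.** *Before $T_0$, a helper's private belief gives probability at least $1-e^{-pT}$ to the presumed grade of each arm.*

**Proof:** A fast prize reveals the grade. Suppose that none has been seen in $v$ pulls of an arm with timer $\ell$. The likelihood of a fast type is then $e^{-vT^2}$ times that of the slow type of the same quality. A slow prize excludes the plain types. If no prize has been seen, a slow type of the right quality has likelihood $(1-p)^v\in[e^{-2pT_0},1]$.

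If $v<\ell$, the fast grade therefore outweighs the others by a factor $e^{T^2/2-O(T)}$. If $v\ge\ell$, the slow grade outweighs the fast grade by a factor at least $e^{T^2/4}$. It remains to compare slow and plain when no prize has been seen. A surviving hoped-for type has weight at least $e^{\Lambda-2pT_0}=e^{2pT_0}$. A surviving plain type has weight between $e^{-T^{1/4}}$ and $e^{T^{1/4}}$. Any other slow type has weight at most $e^{-T^2/4}$. $\square$

**Separation.** Call $\theta'$ a *rival* of $\theta$ if either $\theta\in\Theta^*$ and $\theta'\notin\Theta^*$, or $\theta\notin\Theta^*$ and $j^*(\theta')\ne j^*(\theta)$.

**Lemma 9.** *Let $w$ be small and $T$ large. If $\theta'$ is a rival of $\theta$ and arm $0$ has the same grade in both, then $\|\bar x_t(\theta)-\bar x_t(\theta')\|\ge cb$ throughout block $n+1$.*

**Proof:** Let $k(\theta)$ be the first non-plain risky arm in $\theta$, with $k(\theta)=\infty$ if there is none.

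Suppose $k(\theta)\ne k(\theta')$, and let $k$ be the smaller of the two. Anchors, testers of arms before $k$, and non-helpers have the same scripted behavior in both states. In one state all testers of $k$ are on arm $0$. In the other, all but a fraction $o(1)$ of them have seen a prize and remain on $k$. The remaining helpers have mass at most $bw^{k+1}\big(n+(n+1)2^{n+1}\big)$. Since $q_k\ne q_0$, the claim follows for a small $w$ that depends only on $Q$.

Suppose $k(\theta)=k(\theta')$. Unless both states are plain, neither lies in $\Theta^*$, and (5) gives them the same best arm. As they are rivals, both are plain. Then $e_{n+1}(\theta)\ne e_{n+1}(\theta')$, and (6) applies. $\square$

## Appendix B

**Proof of Lemma 6:** Let $\theta$ be the true state. The threshold in Lemma 3(a) is at least $c/K$. We proceed in five steps.

(A) *Timers are obeyed.* Before $T_0$, every signal has probability at least $cb$ in every state, by (7) and the presence of the anchors. Signal likelihood ratios are thus $e^{O(T)}$ after every history. While an agent's timer is running, his private belief that the timed arm is best is at least $1-e^{-T^2/5}$. For a timer on arm $0$, this is because a fast arm $0$ is always best. For a tester, we also use his negligible weights on a fast arm $0$ and on the non-plain types of the other risky arms. By Lemma 3(a), every member of groups 1–5 pulls his timed arm, if he has one, until the timer expires. This holds with probability one. In particular, main agents choose arm $0$ before $T_0$.

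(B) *Helpers follow the script.* Before $T_0$, all signal laws are within $Cb$ of $q_0$ and have coordinates at least $cb$. So $\chi_u^2\le Cb$. By (A.1), with high probability,
$$L_t(\theta')/L_t(\theta'')\le e^{CbT}\qquad\text{for all }t\le T_0\text{ and all }\theta',\theta''.\tag{B.1}$$
By Lemma 8, a helper then believes that the scripted arm fails to be best with probability at most $Ce^{-pT+CbT}$. By (4), this is $o(1/K)$. This proves (a).

(C) *Main agents reject rivals.* Let $\theta'$ be a rival of $\theta$. A main agent's prior on the risky arms contributes a factor at most $e^{C\kappa T}$ to $\pi_{T_0}(\theta')/\pi_{T_0}(\theta)$.

Suppose arm $0$ has different grades in the two states. With high probability, after $T_0$ pulls his private odds of the wrong grade to the true one are at most $e^{-pT_0}$. Indeed, if the true grade is not fast, the odds of fast are at most $e^{-T^2/2}$. If it is plain, the odds of slow are $(1-p)^{T_0}$. If it is slow or fast, he has seen the corresponding prize with high probability. By (B.1), the signals contribute at most $e^{CbT}$.

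If instead arm $0$ has the same grade in both states, Lemma 9, (A.2) and Markov's inequality give $L_{T_0}(\theta')/L_{T_0}(\theta)\le e^{-cb^2T}$ with high probability.

In both cases, (4) yields $\pi_{T_0}(\theta')/\pi_{T_0}(\theta)\le e^{-cb^2T}$. These odds form a supermartingale. By Ville's inequality, with a smaller $c$ and with high probability,
$$\pi_t\{\text{rivals of }\theta\}\le e^{-cb^2T}=o(1/K)\qquad\text{for all }t\ge T_0.\tag{B.2}$$
Lemma 3(a) now gives (b).

(D) *Information within $\Theta^*$.* Let $\theta=\theta^j$. Put $f_j=\alpha$, and $f_l=-\alpha_l'$ for $l\ne j$. We claim that, with high probability,
$$\Big|\log\frac{L_t(\theta^l)}{L_t(\theta^{l'})}-(f_l-f_{l'})T\Big|\le\frac{\alpha T}8\qquad\text{for all }t\ge T_0\text{ and all }l,l'.\tag{B.3}$$
By (6), $\bar x_t(\theta^l)$ differs from $y_t$ only in block $l$. Together with (7), this implies that the log-likelihood ratio of $\theta^l$ to the path $y$, computed up to $T_0$, has mean $f_lT+O(1)$. Its increments are independent and bounded uniformly in $T$. By Hoeffding's inequality, it is within $\alpha T/32$ of $f_lT$ with high probability.

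For two states of $\Theta^*$, (9) gives
$$\sum_{u\ge T_0}\chi_u^2\le C\sum_{u\ge T_0}\delta_u^2\le Cb^2(pT+1),$$
which is below $\alpha T/64$ by (4). By (A.1), with high probability the signals from $T_0$ on never move the log-likelihood ratio of $\theta^l$ to $\theta^j$ by more than $\alpha T/32$. This proves (B.3).

(E) *Choices within $\Theta^*$.* Assume (B.2) and (B.3), and let $t\ge T_0$. Let $\omega_l$ be the agent's prior odds of plain bad to plain good on arm $l$. As long as he has pulled only arm $0$, the probabilities $\pi_t(\theta^l)$ are proportional to $\omega_lL_t(\theta^l)$.

For a member of the reserve, this gives $\pi_t(\theta^l)\ge e^{-C\alpha T}$ for all $l$. For an adopter $(i,k)$, the choice of $M$ makes $\theta^i$ the most likely state, and the same bound holds for all $l\ne k$. Moreover,
$$\Big|\log\big(K\pi_t(\theta^k)\big)-\big(\alpha_k'+\alpha/2+f_k-f_i\big)T\Big|\le\alpha T/4 .$$
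The coefficient of $T$ on the left equals $-\alpha/2$ if $j=i$, and is at least $\alpha/2$ if $j\ne i$.

Since $\alpha\ll\kappa$, we obtain $K\pi_t(\theta^l)\ge e^{\alpha T/4}$ for every risky arm $l$, with one exception: arm $k$ for an adopter $(i,k)$ in state $\theta^i$. Choosing an arm that satisfies this inequality yields a total payoff at most $3/(1-\beta)-e^{\alpha T/4}<0$. Choosing arm $0$ forever yields at least zero. So no such arm is chosen.

In the exceptional case, $\pi_t(\theta^k)=o(1/K)$. With (B.2), this gives $\mathrm E_tr_k\ge1-o(1)$. Also by (B.2), arm $0$ is plain with probability $1-o(1/K)$. Lemma 3(b) then rules out arm $0$, so the agent chooses $k$. Within $\Theta^*$, pulling $k$ only eliminates $\theta^k$. The same bounds therefore apply in all later periods, which proves (c). $\square$

## Appendix C

**Proof of Lemma 7:** Fix $\theta\in\Theta^*$ and $t\ge T_1$, and write $\delta=\delta_t$. Probabilities refer to an agent drawn at random from the given group. We show that a switch requires near indifference, and that near indifference is rare.

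(A) *States outside $\Theta^*$ are negligible.* In a plain state, an agent's outcomes are determined by his choices. They never raise the odds of another state against $\theta$. In groups 1–5, all timers have expired by $T_0$, by step (A) of Appendix B. From then on, the private odds of any state against $\theta$ are at most $e^{(n+2)\Lambda}$. In group 6 they are at most the prior odds, whose square root has mean $e^{O(\sqrt T)}$ and is independent of the signals.

For $\theta'\notin\Theta^*$ and $u\ge T_0$, (8) and (9) give $\|x_u(\theta)-x_u(\theta')\|\ge d/2$. Since $\pi_u(\theta')\le\sqrt{\pi_u(\theta')/\pi_u(\theta)}$, (A.2) yields
$$\mathrm E\,\pi_u(\Theta\setminus\Theta^*)\le C\exp\big((n+2)\Lambda/2-4\gamma(u-T_0)\big).$$
Apply Markov's inequality, using the definition of $T_1$ and $K\le e^\Lambda$. Outside an event of probability at most $e^{-\Lambda}\delta$,
$$\pi_u(\Theta\setminus\Theta^*)\le\delta/K\qquad\text{for }t-n-1\le u\le t+1.\tag{C.1}$$

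(B) *A switch implies near indifference.* Suppose that (C.1) holds and $j_{t+1}\ne j_t$. Let $u$ be the last period up to $t$ in which the agent pulls an arm that he has pulled before. There are at most $n+1$ first pulls, so $u\ge t-n-1$. Write $j=j_u$ and $k=j_{u+1}$. Then $k\ne j$, either because $u=t$ or because $k$ is pulled for the first time.

Let $\nu=\pi_u(\cdot\mid\Theta^*)$. The mean $r$ of arm $j$ is constant on the support of $\nu$. Define a *reference problem* in which the state has law $\nu$ and signals are independent draws from $x^*$. We compare it with the agent's continuation problems in periods $u$ and $u+1$.

The pull of $j$ says nothing about which state of $\Theta^*$ obtains, and $\sum_{v\ge u}\delta_v\le C\delta$. By (9), in either continuation problem the joint law of the state and all future signals, conditional on $\Theta^*$, has a density between $1-C\delta$ and $1+C\delta$ with respect to the reference law. By (C.1), the other states affect payoffs by at most $C\delta$.

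Split a strategy's payoff into gains and losses, the expected discounted positive and negative parts of the mean rewards. Gains are at most $3/(1-\beta)$. If the payoff is nonnegative in one of the three problems, losses in that problem obey the same bound. The payoffs of that strategy in the three problems then differ by at most $C\delta$, where $C$ does not depend on $K$. Optimal payoffs are nonnegative, since arm $0$ is available. Consequently, both of the agent's continuation strategies are within $C\delta$ of optimal in the reference problem.

Let $V\ge0$ be the value of the reference problem, and let $W$ be the best payoff in it among strategies that start with $k$. We have shown that $V\le r+\beta V+C\delta$ and $V-C\delta\le W\le V$. As $V\ge r/(1-\beta)$,
$$\big|W-r/(1-\beta)\big|\le C\delta.\tag{C.2}$$
Also $r\ge-C\delta$, so $j$ is not a bad arm.

(C) *There are finitely many indifference conditions.* The reference problem is a finite Markov decision problem, whose state is the subset of $\Theta^*$ not yet excluded. So $W$ is attained by a *plan* that starts with $k$ and then follows a map from such subsets to arms. Let $G_l$ be the payoff of this plan in state $\theta^l$ minus $r/(1-\beta)$. Then
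$$G_l=\sum_{a=0}^n\rho_a\big(r_a(\theta^l_a)-r\big),$$
where $\rho_a\ge0$ is the discounted number of pulls of arm $a$ in that state. We have $\rho_k\ge1$, and $\rho$ belongs to a finite set that depends only on $\beta$ and $n$.

If $\rho_l>0$, the plan pulls the bad arm, and $G_l\le-1$ for large $T$. Otherwise $G_l$ is a linear form in $(h_1,\dots,h_n)$. This form is nonzero: the coefficient of $h_k$ is positive if $k\ne0$, and the coefficient of $h_j$ is negative if $k=0$. We choose the $h_k$ so that none of these finitely many forms vanishes. Then $|G_l|\ge c$ on the support of $\nu$.

(D) *Near indifference is rare.* Let $I=\{l:\nu(\theta^l)>0\}$ and $Y_l=\omega_lL_u(\theta^l)$, where $\omega_l$ is again the prior odds of plain bad to plain good on arm $l$. On $I$, the belief $\nu$ is proportional to $Y$. So (C.2) reads
$$\Big|\sum_{l\in I}G_lY_l\Big|\le C\delta\sum_{l\in I}Y_l.\tag{C.3}$$
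Fix $u$, $I$, $j$ and the plan; there are at most $C$ possibilities. The event (C.3) then depends only on the prior and the signals, which are independent. Given the signals, the variables $\log Y_l$ are independent and have densities at most $T^{-1/4}$.

Suppose (C.3) holds and $Y_i$ is the largest of the $Y_l$ with $l\in I$. Dividing by $|G_i|Y_i$ gives
$$\bigg|1+\frac{\sum_{l\in I\setminus\{i\}}G_lY_l}{G_iY_i}\bigg|\le C\delta .$$
For small $b$ the right side is below $1/2$. Given the other $Y_l$, this inequality confines $\log Y_i$ to an interval of length at most $C\delta$. It thus has probability at most $CT^{-1/4}\delta$. Summing over $i$ and the other possibilities, and adding the exceptional probability of step (A), proves the lemma. $\square$

## Appendix D

We verify the properties of $\mathcal R$ with the distributional formulation of Mas-Colell (1984). In the economy of Section 5.2 there are finitely many histories of each length. The set of pure strategies is therefore compact and metrizable in the product topology.

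In state $\theta$, the probability $P_\theta(h)$ of a finite history $h$ is continuous in the strategy $\sigma$ and the path $x$. By discounting, so is the continuation payoff $U_\theta(\sigma\mid h)$. The strategy $\sigma$ is optimal for $(\pi,x)$ exactly when
$$\sum_\theta\pi(\theta)P_\theta(h)\big[U_\theta(\sigma\mid h)-U_\theta(\sigma'\mid h)\big]\ge0\qquad\text{for all }h\text{ and }\sigma'.$$
This is a closed condition on $(\pi,\sigma,x)$. Optimal pure strategies exist by dynamic programming, and they can be selected measurably by breaking ties in favor of the lowest label.

For each group, consider the joint laws of $(\pi,\sigma)$ that have the prescribed distribution of priors and are concentrated on optimal pairs. They form a nonempty, convex and weakly compact set, whose graph in $x$ is closed. For fixed $(x,\lambda)$, each share $m_t(j,\theta)$ is linear in these laws, and it is jointly continuous in the laws, $x$ and $\lambda$. Hence $\mathcal R$ has nonempty convex values and a closed graph.

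Finally, pool the groups and condition on the prior. By Kuhn's theorem, the result is equivalent to a measurable assignment of optimal behavior strategies to priors, as the definition of equilibrium requires.
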